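# A short proof of the strong Karush–Kuhn–Tucker conditions for multiobjective semi-infinite programming *via* tangential subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tung's theorem that a locally efficient solution of a multiobjective semi-infinite program admits Karush–Kuhn–Tucker (KKT) multipliers that are positive for every objective. The theorem assumes tangentially convex data, Hadamard directionally differentiable objectives, a generalized Abadie condition, and either a qualification on the objectives or a closedness condition. The last two alternatives were previously handled by different methods. We treat both by one elementary separation, without relative interiors or theorems of the alternative. The same two lemmas yield Tung's Guignard-type variant, under fewer assumptions, and the companion results for weakly efficient solutions. Two misprinted definitions in the original statements are corrected, and examples show that the corrections are necessary.

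**Mathematics Subject Classification.** 90C29, 90C34, 90C46.

**Keywords and phrases:** Multiobjective semi-infinite programming, efficient solution, weakly efficient solution, strong KKT conditions, tangential subdifferential.

## 1. Introduction

In multiobjective semi-infinite programming (MSIP), finitely many objectives are minimized subject to a possibly infinite family of constraints. A KKT condition for such a problem is called strong if every objective has a positive multiplier. For differentiable problems with finitely many constraints, regularity conditions leading to strong KKT conditions were studied by Maeda [11]. Directionally differentiable problems were considered in [3, 7, 10], and a short derivation for smooth convex problems appears in [9]. Strong KKT conditions for MSIP were obtained in [1, 8] for locally Lipschitz data and in [4] for convex data.

The tangential subdifferential [12, 13] covers both the convex subdifferential and the Gâteaux derivative. Tung [15] used it to prove four multiplier rules for MSIP. The principal one, [15, Prop. 3.10], concerns efficient solutions under an Abadie-type condition. It requires either a qualification (C1) on the objectives or the closedness (C2) of certain sets $D_1,\dots,D_m$. Under (C1), its proof uses proper separation, the formula for the relative interior of the convex hull of a union [14, Thm. 6.9], and a Carathéodory-type theorem. The proof of the earlier convex result [4, Thm. 6] also rests on the relative interior formula. Under (C2), a second argument is given in [15], based on a semi-infinite Motzkin theorem from [5]. A Guignard-type variant, [15, Prop. 3.14], needs a further argument with triply indexed sequences.

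The purpose of this note is to remove these tools and to merge the arguments. The main observation is that the sets $D_i$ are also suitable under (C1), although they need not be closed. If $0\notin D_i$, separation gives a nonzero direction in which no objective and no active constraint has a positive derivative. Each of (C1) and (C2) serves only to make the derivative of one objective negative, and efficiency together with regularity forbids this. In the Guignard-type variant, the sequence argument reduces to the fact that a closed half-space is closed and convex.

The outline of the case (C2), including the final summation, comes from [15], as does that of the weakly efficient case. Our two lemmas are classical in nature and are proved in full. The contribution is the shorter common route, particularly under (C1).

Section 2 contains the notation and the two lemmas. All four multiplier rules of [15] are proved in Section 3. Section 4 discusses the regularity conditions and the two corrections.

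## 2. Preliminaries

The space $\mathbb R^n$ carries the Euclidean inner product and norm. For $S\subseteq\mathbb R^n$, we write $\operatorname{cl}S$ for its closure, $\operatorname{co}S$ for its convex hull, and $\operatorname{cone}S$ for the set of finite nonnegative combinations of its elements, with $\operatorname{cone}\emptyset=\{0\}$. The negative and strictly negative polars are
$$S^-=\{d\mid\langle z,d\rangle\le0\ \ \forall z\in S\},\qquad S^s=\{d\mid\langle z,d\rangle<0\ \ \forall z\in S\}.$$
The definition of $S^s$ printed in [15] has $S\setminus\{0\}$ in place of $S$. The proofs there use the definition above, and Example 4.3 shows that they must.

**Definition 2.1.** The contingent cone and the cone of weak feasible directions of $S$ at $\bar x\in S$ are
$$T(S,\bar x)=\{d\mid\exists\tau_k\downarrow0,\ \exists d_k\to d,\ \bar x+\tau_kd_k\in S\ \ \forall k\},$$
$$F(S,\bar x)=\{d\mid\exists\tau_k\downarrow0,\ \bar x+\tau_kd\in S\ \ \forall k\}.$$

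**Definition 2.2** ([3, 12, 13]). Let $\phi:\mathbb R^n\to\mathbb R$ and $\bar x\in\mathbb R^n$.

(i) $\phi$ is *tangentially convex* at $\bar x$ if
$$\phi'(\bar x,d)=\lim_{\tau\downarrow0}\frac{\phi(\bar x+\tau d)-\phi(\bar x)}{\tau}$$
exists, is finite, and is convex in $d$. Its *tangential subdifferential* $\partial^T\phi(\bar x)$ is then the nonempty compact convex set satisfying
$$\phi'(\bar x,d)=\max_{z\in\partial^T\phi(\bar x)}\langle z,d\rangle\qquad\forall d\in\mathbb R^n. \tag{2.1}$$

(ii) $\phi$ is *Hadamard directionally differentiable* at $\bar x$ if, for every $d$, the quotient $(\phi(\bar x+\tau d')-\phi(\bar x))/\tau$ converges as $\tau\downarrow0$ and $d'\to d$.

(iii) $\phi$ is *quasiconvex* at $\bar x$ if $\phi(x)\le\phi(\bar x)$ implies $\phi(\bar x+s(x-\bar x))\le\phi(\bar x)$ for all $s\in(0,1)$.

**Remark 2.3.** If $X$ is convex and $\alpha,\beta\ge0$, then $\alpha X+\beta X=(\alpha+\beta)X$. So in a nonnegative combination of points from several convex sets, the terms from the same set can be collected into one. In particular, for nonempty convex sets $X_1,\dots,X_m$, the convex hull of their union consists of the points $\sum_i\alpha_ix_i$ with $x_i\in X_i$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. It is therefore compact when the $X_i$ are compact.

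The first lemma is a form of the usual separation theorem (cf. [6, 14]). We include the textbook nearest-point proof.

**Lemma 2.4.** *Let $X\subseteq\mathbb R^n$ be nonempty and convex, let $Y\subseteq\mathbb R^n$, and suppose that $0\notin D:=X+\operatorname{cone}Y$. Then there is a nonzero $d\in X^-\cap Y^-$. If $D$ is closed, $d$ can be chosen in $X^s\cap Y^-$.*

*Proof.* Let $E\subseteq D$ be nonempty, closed and convex, and let $v\neq0$ be its point of least norm. For $z\in E$ and $s\in(0,1)$ we have $\|v+s(z-v)\|^2\ge\|v\|^2$. Letting $s\downarrow0$ gives $\langle z,v\rangle\ge\|v\|^2$, so $E^s$ contains the unit vector $-v/\|v\|$.

If $D$ is closed, take $E=D$ to obtain $d\in D^s$. In general, take for $E$ the convex hulls of finite subsets of $D$. This shows that the compact sets $\{d\mid\|d\|=1,\ \langle z,d\rangle\le0\}$, $z\in D$, have the finite intersection property. Hence $D^-$ contains a unit vector $d$.

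Since $X\subseteq D$, we get $d\in X^s$ in the closed case and $d\in X^-$ in general. Finally, $\langle x+sy,d\rangle\le0$ for all $x\in X$, $y\in Y$ and $s>0$. Letting $s\to\infty$ gives $d\in Y^-$. □

The second lemma is Fermat's rule.

**Lemma 2.5.** *Let $\bar x\in S$ be a local minimizer of $\phi$ on $S$, and let $\phi$ be tangentially convex at $\bar x$. Then $\phi'(\bar x,d)\ge0$ in each of the following cases:*

(i) *$d\in\operatorname{cl}F(S,\bar x)$;*

(ii) *$d\in T(S,\bar x)$, and $\phi$ is Hadamard directionally differentiable at $\bar x$;*

(iii) *$d\in\operatorname{cl}\operatorname{co}T(S,\bar x)$, the function $\phi'(\bar x,\cdot)$ is linear, and $-\phi$ is quasiconvex at $\bar x$.*

*Proof.* By (2.1), the set $H=\{d\mid\phi'(\bar x,d)\ge0\}$ is closed. If $\tau_k\downarrow0$, $d_k\to d$ and $\bar x+\tau_kd_k\in S$, then
$$\phi(\bar x+\tau_kd_k)-\phi(\bar x)\ge0\qquad\text{for large }k.$$
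Dividing by $\tau_k$ and passing to the limit proves (ii). The same step with $d_k=d$ gives $F(S,\bar x)\subseteq H$, and hence (i).

In case (iii), quasiconvexity extends the displayed inequality to all step sizes in $(0,\tau_k)$. Thus $d_k\in H$ for large $k$, and $T(S,\bar x)\subseteq H$. Linearity makes $H$ convex, so $H$ also contains $\operatorname{cl}\operatorname{co}T(S,\bar x)$. □

## 3. Strong KKT optimality conditions

Let $I=\{1,\dots,m\}$, let $T$ be an arbitrary nonempty index set, and let $f_i,g_t:\mathbb R^n\to\mathbb R$. We study the problem
$$\text{(P)}\qquad\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in\Omega:=\{x\mid g_t(x)\le0\ \ \forall t\in T\}.$$

**Definition 3.1.** A point $\bar x\in\Omega$ is *locally weakly efficient*, written $\bar x\in\mathrm{LWE(P)}$, if no $x\in\Omega$ in some neighborhood of $\bar x$ satisfies $f(\bar x)-f(x)\in\operatorname{int}\mathbb R^m_+$. It is *locally efficient*, written $\bar x\in\mathrm{LE(P)}$, if the same holds with $\mathbb R^m_+\setminus\{0\}$ in place of $\operatorname{int}\mathbb R^m_+$.

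**Definition 3.2** ([15]). Assumption (A2) holds at $\bar x\in\Omega$ if all $f_i$ and $g_t$ are tangentially convex at $\bar x$. Assumption (A1) holds if, in addition, all $f_i$ are Hadamard directionally differentiable at $\bar x$.

Fix $\bar x\in\Omega$ satisfying (A2). All conditions below refer to this point. Put $T(\bar x)=\{t\in T\mid g_t(\bar x)=0\}$ and
$$A_i=\partial^Tf_i(\bar x),\qquad A=\bigcup_{i\in I}A_i,\qquad B=\bigcup_{t\in T(\bar x)}\partial^Tg_t(\bar x).$$
By (2.1), $d\in A_i^s$ if and only if $f_i'(\bar x,d)<0$. Let $\Lambda(\bar x)$ be the set of functions $\lambda:T\to\mathbb R_+$ whose support is a finite subset of $T(\bar x)$. The KKT inclusion is
$$0\in\sum_{i\in I}\alpha_i\partial^Tf_i(\bar x)+\sum_{t\in T}\lambda_t\partial^Tg_t(\bar x). \tag{3.1}$$
By Remark 2.3, it holds for some $\lambda\in\Lambda(\bar x)$ exactly when
$$0\in\sum_{i\in I}\alpha_iA_i+\operatorname{cone}B. \tag{3.2}$$

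### 3.1. Strong KKT optimality conditions for weakly efficient solutions

We use the following regularity conditions from [15]:

- (EARC): $A^s\cap B^-\subseteq T(\Omega,\bar x)$.
- (EFRC): $A^s\cap B^-\subseteq\operatorname{cl}F(\Omega,\bar x)$.
- (GCRC): $\big(\bigcup_{j\ne i}A_j\big)^s\cap B^s\ne\emptyset$ for every $i\in I$.

In [15], (GCRC) is printed with "$=\emptyset$", but the proof there picks a vector from the intersection; see also Example 4.2.

**Proposition 3.3** ([15, Props. 3.4 and 3.5]). *Let $\bar x\in\mathrm{LWE(P)}$ and let $\operatorname{cone}B$ be closed. Suppose that either (A1) and (EARC) hold, or (A2) and (EFRC) hold. Then (3.1) holds for some $\lambda\in\Lambda(\bar x)$ and $\alpha\in\mathbb R^m_+$ with $\sum_i\alpha_i=1$. If (GCRC) also holds, then every $\alpha_i$ is positive.*

*Proof.* The point $\bar x$ is a local minimizer on $\Omega$ of $\phi=\max_i(f_i-f_i(\bar x))$. Each difference quotient of $\phi$ at $\bar x$ is the maximum of the corresponding quotients of the $f_i$. Hence $\phi$ is tangentially convex with $\phi'(\bar x,\cdot)=\max_if_i'(\bar x,\cdot)$, and it is Hadamard directionally differentiable under (A1).

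Any $d\in A^s\cap B^-$ would satisfy $\phi'(\bar x,d)<0$. By the regularity condition, this contradicts Lemma 2.5(ii) or (i). So $A^s\cap B^-=\emptyset$.

The set $\operatorname{co}A+\operatorname{cone}B$ is closed, being the sum of a compact set and a closed set. By Lemma 2.4 it contains $0$. Thus $0=\sum_j\alpha_ja_j+b$ with $a_j\in A_j$, $b\in\operatorname{cone}B$, $\alpha_j\ge0$ and $\sum_j\alpha_j=1$, which is (3.2).

If $\alpha_i=0$ and $u$ lies in the $i$-th intersection in (GCRC), then
$$0=\sum_{j\ne i}\alpha_j\langle a_j,u\rangle+\langle b,u\rangle<0,$$
a contradiction. □

### 3.2. Strong KKT optimality conditions for efficient solutions

For $i\in I$, put
$$Q^i=\{x\in\Omega\mid f_j(x)\le f_j(\bar x)\ \ \forall j\ne i\},\qquad D_i=A_i+\operatorname{cone}\Big(B\cup\bigcup_{j\ne i}A_j\Big).$$
The relevant conditions from [15] are:

- (GARC): $A^-\cap B^-\subseteq\bigcap_{i\in I}T(Q^i,\bar x)$.
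- (GGRC): $A^-\cap B^-\subseteq\bigcap_{i\in I}\operatorname{cl}\operatorname{co}T(Q^i,\bar x)$.
- (C1): $A^-\setminus\{0\}\subseteq\bigcup_{i\in I}A_i^s$.
- (C2): $D_i$ is closed for every $i\in I$.

The next statement is the main result.

**Proposition 3.4.** *Let $\bar x\in\mathrm{LE(P)}$, and suppose that one of the following holds:*

(a) *(A1) and (GARC);*

(b) *(A2) and (GGRC), and for every $i\in I$ the function $f_i'(\bar x,\cdot)$ is linear and $-f_i$ is quasiconvex at $\bar x$.*

*If (C1) or (C2) holds, then (3.1) holds for some $\alpha\in\operatorname{int}\mathbb R^m_+$ and $\lambda\in\Lambda(\bar x)$.*

*Proof.* By efficiency, $\bar x$ is a local minimizer of $f_k$ on $Q^k$ for each $k\in I$. Lemma 2.5(ii) in case (a), and Lemma 2.5(iii) in case (b), therefore give
$$f_k'(\bar x,d)\ge0\qquad\text{for all }k\in I\text{ and }d\in A^-\cap B^-. \tag{3.3}$$

Suppose that $0\notin D_i$ for some $i$. Lemma 2.4 provides a nonzero $d\in A^-\cap B^-$. Under (C1), this $d$ lies in some $A_k^s$. Under (C2), the lemma lets us choose it in $A_i^s$. Either way, (3.3) is violated.

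Hence $0\in D_i$ for every $i$. Adding these inclusions gives
$$0\in\sum_{i\in I}A_i+\operatorname{cone}A+\operatorname{cone}B.$$
Collecting terms by Remark 2.3, we obtain (3.2) with every $\alpha_i\ge1$. □

**Remark 3.5.** Case (a) is [15, Prop. 3.10], with both of its alternatives. Case (b) contains [15, Prop. 3.14], which assumes (C2) and also requires quasiconvexity at $\bar x$ of the active constraints and, when $m\ge2$, of the objectives. These additional quasiconvexity assumptions are thus unnecessary, and (C1) may replace (C2).

The description of efficiency through the sets $Q^k$ is the classical constraint scalarization [2]. Obtaining positive multipliers in the form "one plus a nonnegative number" is also standard; see [9, 15].

The following example shows that the non-closed case of Lemma 2.4 does occur under (C1).

**Example 3.6.** Let $n=2$, $\bar x=0$, $g_t\equiv-1$, and
$$f_1(x)=x_1,\qquad f_2(x)=\|x\|-x_2,\qquad f_3(x)=x_2.$$
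Then (A1) holds and $B=\emptyset$. We have $A_1=\{(1,0)\}$ and $A_3=\{(0,1)\}$, while $A_2$ is the closed unit disc centered at $(0,-1)$.

The three objectives are simultaneously nonpositive only at the origin. So $\bar x$ is efficient and $A^-=\{0\}$, which gives (GARC) and (C1). However,
$$D_3=\{x\mid x_2<1\}\cup(\mathbb R_+\times\{1\})$$
is not closed. Proposition 3.4 applies, and indeed $(1,0)+(-1,-1)+(0,1)=0$ gives (3.1) with $\alpha=(1,1,1)$.

## 4. Regularity conditions

In Proposition 3.4, efficiency and the hypotheses (a) or (b) are used only to obtain (3.3). This intermediate condition cannot be weakened.

**Proposition 4.1.** *Suppose that (A2) and one of (C1), (C2) hold at $\bar x\in\Omega$. Then (3.1) holds for some $\alpha\in\operatorname{int}\mathbb R^m_+$ and $\lambda\in\Lambda(\bar x)$ if and only if (3.3) holds.*

*Proof.* Sufficiency is the part of the proof of Proposition 3.4 that follows (3.3).

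Conversely, let $0=\sum_i\alpha_ia_i+b$ with $\alpha_i>0$, $a_i\in A_i$ and $b\in\operatorname{cone}B$. Take the inner product with $d\in A^-\cap B^-$. All the resulting terms are nonpositive and their sum is zero, so each vanishes. Thus $f_k'(\bar x,d)\ge\langle a_k,d\rangle=0$ for every $k$. □

The last two examples show that the two corrections made above are forced.

**Example 4.2.** Let $n=2$, $\bar x=0$, $f(x)=(x_1,x_2)$, and $g_t(x)=tx_2$ for $t\in[-1,1]$. Then (A1) holds and $\Omega=\mathbb R\times\{0\}$. The point $\bar x$ is weakly efficient because $f_2$ vanishes on $\Omega$.

Here $B=\{0\}\times[-1,1]$, so $\operatorname{cone}B$ is closed and $B^-=\Omega=F(\Omega,\bar x)=T(\Omega,\bar x)$. Hence (EARC) and (EFRC) hold. Since $B^s=\emptyset$, every intersection in (GCRC) is empty. But the first coordinate of (3.1) forces $\alpha_1=0$. The last assertion of Proposition 3.3 is therefore false if (GCRC) is read with "$=\emptyset$".

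**Example 4.3** (compare [15, Ex. 3.11]). Delete $f_3$ from Example 3.6 and put $R=\{0\}\times\mathbb R_+$. Then
$$Q^1=A^-=R,\qquad Q^2=\{x\mid x_1\le0\},$$
so (GARC) holds. The origin is efficient, because $f_2\ge0$ everywhere and $f_1=0$ on the set $R$ where $f_2$ vanishes.

The disc $A_2$ meets the horizontal axis only at $0$, so (3.1) has no solution with $\alpha_1,\alpha_2>0$. Thus the assumption "(C1) or (C2)" cannot be omitted from Proposition 3.4.

On the other hand, $\langle a,d\rangle<0$ for all $a\in A_2\setminus\{0\}$ and $d\in R\setminus\{0\}$. If the origin were excluded from $S$ in the definition of $S^s$, then (C1) would hold and the proposition would be false. That convention would also invalidate the last assertion of Proposition 3.3, as is seen by taking $n=1$, $f(x)=(x,0)$ and $g_t\equiv-1$.

**Remark 4.4.** Under (C1), the proof depends on the compactness of the unit sphere in Lemma 2.4. An extension to infinite-dimensional decision spaces would need a substitute for this step.

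## References

[1] D. Barilla, G. Caristi and A. Puglisi, Optimality conditions for nondifferentiable multiobjective semi-infinite programming problems. *Abstr. Appl. Anal.* (2016).

[2] V. Chankong and Y.Y. Haimes, Multiobjective Decision Making: Theory and Methodology. North-Holland, New York (1983).

[3] G. Giorgi, B. Jiménez and V. Novo, On constraint qualifications in directionally differentiable multiobjective optimization problems. *RAIRO Oper. Res.* **38** (2004) 255–274.

[4] M.A. Goberna and N. Kanzi, Optimality conditions in convex multiobjective SIP. *Math. Program.* **164** (2017) 167–191. Theorem numbers refer to arXiv:1608.03115.

[5] M.A. Goberna and M.A. López, Linear Semi-Infinite Optimization. Wiley, Chichester (1998).

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, Convex Analysis and Minimization Algorithms I. Springer, Berlin (1993).

[7] B. Jiménez and V. Novo, Alternative theorems and necessary optimality conditions for directionally differentiable multiobjective programs. *J. Convex Anal.* **9** (2002) 97–116.

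[8] N. Kanzi, On strong KKT optimality conditions for multiobjective semi-infinite programming problems with Lipschitzian data. *Optim. Lett.* **9** (2015) 1121–1129.

[9] P. Kesarwani and J. Dutta, Charnes–Cooper scalarization and convex vector optimization. Preprint arXiv:1909.00710 (2019).

[10] D.V. Luu and M.-H. Nguyen, On necessary conditions for efficiency in directionally differentiable multiobjective optimization problems. *Nonlinear Funct. Anal. Appl.* **12** (2007) 439–453.

[11] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case. *J. Optim. Theory Appl.* **80** (1994) 483–500.

[12] J.E. Martínez-Legaz, Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. *Optim. Lett.* **9** (2015) 1017–1023.

[13] B.N. Pshenichnyi, Necessary Conditions for an Extremum. Marcel Dekker, New York (1971).

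[14] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton (1970).

[15] L.T. Tung, Strong Karush–Kuhn–Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential. *RAIRO Oper. Res.* **52** (2018) 1019–1041.
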